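# Optimal Rates in the Regression Discontinuity Model with Many Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porter (2003) found that the optimal rate for estimating a regression discontinuity is $n^{-p/(2p+1)}$, whether or not the $p$ derivatives of the regression function match at the cut-off. This paper determines how far that result extends to an effect shared by $n$ independent groups of $N$ i.i.d. observations. Each group has its own unknown regression function and its own unknown covariate density. The densities are bounded away from zero and have $q$ bounded derivatives, where $p\ge1$ and $0\le q\le p$ are integers. For fixed $N$ and matching derivatives, the minimax rate is $n^{-\rho/(2\rho+1)}$ up to logarithmic factors, where

$$\rho=q+1-\frac1{\min\{N,\ (p+1)/(q+1)\}}.$$

If the derivatives need not match, $N$ is replaced by $\min\{N,2\}$. Matching derivatives therefore improve the exponent exactly when $N\ge3$ and $p>2q+1$. When $q<p$ and groups may grow, the one-sample rate $(nN)^{-p/(2p+1)}$ is attainable if and only if $N$ is at least of order $n^{(p-q)/(2p^2+q)}$.

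Keywords: Regression Discontinuity, Short Panels, Incidental Parameters, Minimax Lower Bound

JEL Classification: C13, C14, C23

## 1 Introduction

Many regression discontinuity [RD] studies combine a large number of small samples. One scholarship rule may be applied to a few siblings in each of many families, or one majority rule to a few elections in each of many towns. Even if the treatment effect is common, each group has its own relation between the outcome and the running variable, and its own distribution of that variable. Neither function can be estimated consistently from a small group.

For a single sample, Porter (2003) showed that the optimal rate is that of Stone (1980). His Theorem 5 has two notable features. The rate does not involve the smoothness of the covariate density. It is also unchanged by his Assumption 2(b), under which the derivatives of the regression function agree across the cut-off. Porter motivates that assumption by a common treatment effect, and his Section 5 discusses estimating a constant jump in the presence of further covariates.

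This paper takes the further covariate to be a group label, and finds that both features disappear. Suppose the regression functions have $p$ derivatives and the densities have $q\le p$. For fixed group size $N$, Stone's formula holds up to logarithms with $p$ replaced by

$$\rho_b=q+1-\frac1{\min\{N,\lambda\}}\qquad\text{or}\qquad \rho_a=q+1-\frac1{\min\{N,\lambda,2\}},\qquad \lambda=\frac{p+1}{q+1}. \tag{1}$$

Here $\rho_b$ applies when the derivatives match, and $\rho_a$ when they need not. Pooling the data delivers the value $q$. Within-group comparisons thus add less than one derivative, and at most half a derivative if kinks are allowed. I also find how fast groups must grow to restore Porter's rate. For $q=p-1$, I obtain the exact order of the risk for all $n$ and all $N\ge2$.

Group-specific densities appear in Lee (2008), who bases identification on continuity of the density given a unit's type. Cattaneo, Keele, Titiunik, and Vazquez-Bare (2016) interpret the pooled estimand. Fort, Ichino, Rettore, and Zanella (2022) recommend within-site comparisons when an observation lies exactly at each cut-off. Bertanha (2020) obtains a minimax rate for averages over many thresholds that are linked by smoothness. Noack, Olma, and Rothe (2026) study local linear estimation under clustering, taking the pooled regression function to be smooth. In a single sample, Ghosh, Imbens, and Wager (2025) use a restriction like Assumption 2(b) to shorten confidence intervals. To my knowledge, no earlier work gives the rates in (1) or the threshold for growing groups.

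The closest technical work concerns other functionals under random design. Higher-order $U$-statistic corrections are due to Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008). Two-scale interpolation contrasts are used for variance estimation by Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026), and for conditional treatment effects by Hou and Li (2026).

My fixed-$N$ lower bound shares its plan with that of Aronow and Lopatto: interpolate, expand the coefficients in products, and absorb signed corrections into a prior on densities. They impose no smoothness on the density, and Hou and Li leave intermediate density smoothness open for their problem. For the grouped RD problem, the construction here covers every integer $q$ from $0$ to $p$.

Section 2 describes the model and Section 3 constructs the estimators. Section 4 gives the lower bounds and optimal rates. Section 5 treats random groups and heterogeneous effects.

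## 2 Regression Discontinuity Models with Groups

Place the cut-off at zero and let $d(x)=\mathbf 1\{x\ge0\}$. For member $i=1,\dots,N$ of group $g=1,\dots,n$,

$$y_{gi}=m_g(x_{gi})+\alpha\,d(x_{gi})+\varepsilon_{gi},\qquad x_{gi}\sim f_g. \tag{2}$$

Each $m_g$ is continuous, so $\alpha$ is the jump in every group's conditional mean. Under the conditions of Hahn, Todd, and Van der Klaauw (2001), it is the treatment effect at the cut-off. The pairs $(f_g,m_g)$ are incidental parameters, with no restriction linking different groups.

If the labels are discarded, the regression function becomes

$$\frac{\sum_g f_g(x)m_g(x)}{\sum_g f_g(x)}+\alpha\,d(x).$$

With a common density, the first term is as smooth as the $m_g$. Otherwise the composition of the sample changes with $x$, and only $q$ derivatives are guaranteed. Comparisons within a group reduce this composition bias. Their cost is that several members of one group rarely fall near the cut-off together.

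## 3 Estimators

### 3.1 Assumptions

Fix integers $p\ge1$ and $0\le q\le p$, and a constant $L\ge3$. For an $r$ times continuously differentiable function on an interval, put $\|u\|_r=\sum_{j\le r}\sup|u^{(j)}|/j!$. This norm is submultiplicative. The interval is $[-1,1]$ unless another is named.

**Assumption 1** *Groups are independent. Within each group, the pairs $(x_{gi},\varepsilon_{gi})$ are i.i.d., with $E(\varepsilon_{gi}|x_{gi})=0$ and $E(\varepsilon_{gi}^2|x_{gi})\le L$. Also $|\alpha|\le L$.*

**Assumption 2** *(a) Each $m_g$ is continuous, and $\|m_g\|_p\le L$ on each of $[-1,0]$ and $[0,1]$.*

*(b) Each $m_g$ is $p$ times continuously differentiable on $[-1,1]$, and $\|m_g\|_p\le L$.*

Part (b) implies part (a). The labels are Porter's, with norm bounds added so that risks can be bounded uniformly.

**Assumption 3** *Each $f_g$ belongs to the set $\mathcal F$ of $q$ times continuously differentiable densities on $[-1,1]$ with $f\ge1/L$ and $\|f\|_q\le L$.*

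For $q=0$, the densities are continuous but have no common modulus of continuity.

Each estimator below is built from a *contrast*

$$\Psi[y]=\sum_{i=1}^kW_i(x_1,\dots,x_k)\,y_i .$$

For a function $u$, write $\Psi[u]$ for the contrast with $y_i=u(x_i)$. Let $\bar\Psi$ denote the average over all groups and all ordered $k$-tuples of distinct members of a group. The estimator is

$$\bar\Psi[y]\,/\,\bar\Psi[d], \tag{3}$$

truncated to $[-L,L]$ and set to zero if the denominator vanishes. Bandwidths satisfy $0<h\le t\le t_0$. In this section, the small constant $t_0$ and the constants $C$ depend only on $(p,q,L)$.

### 3.2 Pooled Estimation

Let $\mathcal P_r$ be the space of continuous functions that are polynomials of degree at most $r$ on each side of zero. Since $d\notin\mathcal P_{4p}$, there is a bounded function $\kappa$ supported on $[-1,1]$ such that

$$\int\kappa d=1,\qquad \int\kappa Q=0\quad\text{for all }Q\in\mathcal P_{4p}.$$

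Use this kernel if $q\ge1$, and use $\kappa=\mathbf 1_{[0,1]}$ if $q=0$. The pooled estimator $\tilde\alpha$ has contrast $h^{-1}\kappa(x_1/h)y_1$. The following standard bound is the benchmark.

**Theorem 1** *Under Assumptions 1, 2(a), and 3, $E|\tilde\alpha-\alpha|\le C\{h^q+(nNh)^{-1/2}\}$.*

PROOF: Appendix A. □

### 3.3 Divided Difference Estimation

The divided difference

$$[x_1,\dots,x_k]y=\sum_{i=1}^k\frac{y_i}{\prod_{j\ne i}(x_i-x_j)}$$

removes any group-specific polynomial of degree $k-2$, but does not remove a jump. Weighting each argument by a kernel with vanishing moments reduces the bias further.

Let $\psi_1$ be bounded, supported on $I_1=[-1,1]$, equal to one on $[0,1]$, and orthogonal to polynomials of degree less than $pq$. A suitable polynomial on $[-1,0)$ achieves this. For $j\ge2$, let $B_j$ be a smooth probability density supported inside $I_j=[-2j,-2j+1]$, and put $\psi_j=(-1)^{pq}B_j^{(pq)}$. Set $t_1=\dots=t_{k-1}=h$ and $t_k=t$. The estimator $\hat\alpha_k$ has contrast

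$$\Psi[y]=t_2\cdots t_k\left\{\prod_{j=1}^k\frac1{t_j}\psi_j\!\left(\frac{x_j}{t_j}\right)\right\}[x_1,\dots,x_k]y. \tag{4}$$

**Theorem 2** *Suppose Assumptions 1, 2(b), and 3 hold, and $2\le k\le\min\{N,p+1-q\}$. Then*

$$E|\hat\alpha_k-\alpha|\le C\left\{h^p+h^{-1}(h^{k-1}t)^{q+1}+(nh^{k-1}t)^{-1/2}\right\}.$$

PROOF: Appendix A. □

With $t=h$, each further member multiplies the composition bias by $h^{q+1}$ and the variance by $1/h$. This trade is favorable until the bias reaches $h^p$, which takes $\lambda$ members. The second bandwidth handles non-integer $\lambda$.

### 3.4 Estimation without Matching Derivatives

A divided difference does not remove a kink. Under Assumption 2(a), I instead subtract a continuous within-group fit before applying $\kappa$, in the spirit of Porter's partially linear estimator.

For $q\ge1$, take a basis $\{e_b\}$ of $\mathcal P_{2p}$. Choose bounded functions $e_b^*$ supported on $[-1,1]$ with $\int e_b^*e_{b'}=\mathbf 1\{b=b'\}$ and $\int e_b^*d=0$. Put $\Gamma(v,u)=\sum_be_b(v)e_b^*(u)$. Integration against $\Gamma(v,\cdot)$ evaluates members of $\mathcal P_{2p}$ at $v$ and annihilates $d$. For $q=0$, put $\Gamma(v,u)=\mathbf 1\{-1\le u<0\}$. The pair estimator $\bar\alpha$ has contrast

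$$\Psi[y]=\frac1{ht}\,\kappa\!\left(\frac{x_1}h\right)\Gamma\!\left(\frac{x_1}t,\frac{x_2}t\right)(y_1-y_2). \tag{5}$$

Large groups permit exact interpolation. Let $\mathcal E$ be the event that $x_2,\dots,x_{2p+1}$ fall, in a fixed order, in the $2p$ intervals $\pm t[2j-1,2j]$, $j=1,\dots,p$. Let $Y_+$ and $Y_-$ be the polynomials of degree at most $p-1$ that interpolate these observations on the right and on the left. Put $\hat y=Y_-$ on the left and $\hat y=Y_+-Y_+(0)+Y_-(0)$ on the right. The estimator $\check\alpha$ has contrast

$$\Psi[y]=\frac{\mathbf 1_{\mathcal E}}{ht^{2p}}\,\kappa\!\left(\frac{x_1}h\right)\{y_1-\hat y(x_1)\}. \tag{6}$$

**Theorem 3** *Suppose Assumptions 1, 2(a), and 3 hold, and $q<p$.*

*(a) If $N\ge2$, then*
$$E|\bar\alpha-\alpha|\le C\{h^p+h^qt^{q+1}+(nNh)^{-1/2}+(nN^2ht)^{-1/2}\}.$$

*(b) If $N\ge2p+1$, then*
$$E|\check\alpha-\alpha|\le C\{h^p+h^qt^{p}+(nNh)^{-1/2}\max(1,(Nt)^{-p})\}.$$

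PROOF: Appendix A. □

## 4 Optimal Rates of Convergence

Let $R_a(n,N)=\inf\sup E|\hat\alpha-\alpha|$. The infimum is over all estimators, and the supremum is over all models satisfying Assumptions 1, 2(a), and 3. Define $R_b(n,N)$ in the same way under Assumption 2(b), so that $R_b\le R_a$. All lower bounds below use independent standard normal errors.

**Theorem 4** *Fix $N\ge1$, and let $\rho_a,\rho_b$ be given by (1). For $(R,\rho)=(R_a,\rho_a)$ or $(R_b,\rho_b)$, and all large $n$,*

$$c\,(\log n)^{-N-2}\,n^{-\rho/(2\rho+1)}\ \le\ R(n,N)\ \le\ C\,n^{-\rho/(2\rho+1)},$$

*where $c,C>0$ depend only on $(p,q,L,N)$.*

PROOF: Appendix A. □

The table gives the exponent $\rho_b/(2\rho_b+1)$. Under Assumption 2(a), the $N=2$ column applies to every fixed $N\ge2$.

| $(p,q)$ | $N=1$ | $N=2$ | $N=3$ | fixed $N\ge4$ | one sample |
|---|---|---|---|---|---|
| $(2,0)$ | $0$ | $1/4$ | $2/7$ | $2/7$ | $2/5$ |
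| $(3,0)$ | $0$ | $1/4$ | $2/7$ | $3/10$ | $3/7$ |
| $(2,1)$ | $1/3$ | $4/11$ | $4/11$ | $4/11$ | $2/5$ |
| $(4,1)$ | $1/3$ | $3/8$ | $8/21$ | $8/21$ | $4/9$ |

Three conclusions follow for fixed $N$. Porter's exponent is attained only when $q=p$. Matching derivatives improve the exponent if and only if $N\ge3$ and $p>2q+1$. The exponent stops improving at $\lceil\lambda\rceil$ members, and no member beyond the second improves it if kinks are allowed.

The idea of the lower bound is that a step observed at $N$ points agrees there with a polynomial. The polynomial depends on the sampled points, whereas $m_g$ is chosen before sampling. A joint prior on $(f_g,m_g)$ can nevertheless reproduce this dependence exactly, provided the step is small. The permitted size depends on the product of the distances from the points to the cut-off. Only groups in which that product is small then reveal the jump.

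The next bound is uniform in the group size and has no logarithmic loss.

**Theorem 5** *Let $q<p$. There is $c>0$, depending only on $(p,q,L)$, such that for all $n,N\ge1$,*

$$R_b(n,N)\ge c\max\left\{(nN)^{-\frac p{2p+1}},\ (nN^2)^{-\frac p{2p+2-q/p}}\right\}. \tag{7}$$

PROOF: Appendix A. □

**Corollary 1** *Let $q<p$, and let $R$ be $R_a$ or $R_b$.*

*(a) As $n\to\infty$ with $N=N_n$, $R(n,N)=O((nN)^{-p/(2p+1)})$ if and only if*
$$\liminf_n\ N\,n^{-(p-q)/(2p^2+q)}>0.$$

*(b) If $q=p-1$, then $R(n,N)$ is of the same order as the maximum in (7), uniformly over $n\ge1$ and $N\ge2$.*

PROOF: Write the two terms in (7) as $h_1^p$ and $h_2^p$, and put $t=h_1^{1-q/p}$. Direct calculation gives

$$(h_1/h_2)^{2p+2-q/p}=Nt=\left(N^{2p^2+q}/n^{p-q}\right)^{1/(p(2p+1))}.$$

If $Nt\to0$ along a subsequence, then $h_2/h_1\to\infty$ along it, and (7) excludes the one-sample rate. If $Nt$ is bounded away from zero, then $N\to\infty$, and Theorem 3(b) with $h=h_1$ attains that rate.

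For (b), apply Theorem 3(a) with $h=\max(h_1,h_2)$ and $t=h^{1/p}$. If this $t$ exceeds $t_0$, the trivial bound $R\le L$ suffices. □

For example, with two derivatives for the regression functions and one for the densities, the risk for $N\ge2$ is of exact order $\max\{(nN)^{-2/5},(nN^2)^{-4/11}\}$. The usual rate requires groups of order at least $n^{1/9}$.

## 5 Extensions

The results also hold if the groups are drawn i.i.d. from an unknown population satisfying the assumptions. The upper bounds apply conditionally on the groups drawn. The lower bounds already use i.i.d. priors, which can be conditioned on the assumptions at a total variation cost of $O(1/n)$.

Suppose next that group $g$ has its own jump $\alpha_g\in[-L,L]$. Let $\alpha^*$ be the average of the $\alpha_g$ with weights proportional to $E_g\Psi[d]$. Appendix A shows that these expectations are bounded above and away from zero. The mean of $\bar\Psi[y]-\alpha^*\bar\Psi[d]$ is $n^{-1}\sum_gE_g\Psi[m_g]$, so the proofs of Theorems 1–3 apply with $\alpha^*$ in place of $\alpha$. Each estimator then targets a convex combination of the effects, with weights that depend on the contrast.

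## 6 Conclusion

With many small groups, the optimal RD rate depends on two things that play no role in the one-sample rate: the smoothness of the covariate densities, and whether derivatives match at the cut-off. For integer smoothness, this paper gives the exponent at every fixed group size and the growth rate of the groups that restores Porter's rate.

I have not determined the logarithmic factors in Theorem 4 in general, or the exact rate for growing groups below the threshold when $q<p-1$. The estimators also take $p$ and $q$ as known.

## A Proofs

Constants $c,C>0$ may change between lines. They depend only on $(p,q,L)$, and also on $N$ in the proof of Theorem 4 and in Lemmas B3 and B4.

Drop the group index. Write $f=P+U$, where $P$ is the Taylor polynomial at zero of degree $q-1$, with $P=0$ if $q=0$. Expanding on each side of zero, write $m=Q+V$ with $Q\in\mathcal P_{p-1}$. Then

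$$|U(x)|\le L|x|^q,\qquad |V(x)|\le L|x|^p.$$

Theorems 1–3 follow from Lemma B1. Its condition $E\Psi[d]\ge c$ will follow once we check that

$$\int\Psi[d]\,dx_1\cdots dx_k\ge c. \tag{8}$$

Indeed, if $q\ge1$, replacing $f$ by $f(0)\ge1/L$ changes $E\Psi[d]$ by at most $Ct_0$. If $q=0$, each of the contrasts has $\Psi[d]\ge0$, and $f\ge1/L$.

**PROOF OF THEOREM 1:** The integral in (8) equals one. Since $\kappa(\cdot/h)$ annihilates $QP$ and $|mf-QP|\le C|x|^q$, we have $|E\Psi[m]|\le Ch^q$. Apply Lemma B1. □

**PROOF OF THEOREM 2:** If $x_j\in t_jI_j$ for all $j$, then $|x_i-x_j|\ge t_j$ whenever $i<j$. Hence $\prod_{j\ne i}|x_i-x_j|\ge t_2\cdots t_k$ for every $i$. This gives the weight bound in Lemma B1.

Only $x_1$ can be nonnegative. Integration by parts shows that the integral in (8) equals

$$\int_0^1\prod_{j=2}^k\left\{(pq)!\int\frac{B_j(u)\,du}{(vt_1/t_j-u)^{pq+1}}\right\}dv\ge c .$$

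For the bias, use the identity

$$\prod_{i=1}^kf(x_i)=\prod_{i=1}^kU(x_i)+\sum_{j=1}^k\Big\{\prod_{i<j}U(x_i)\Big\}P(x_j)\prod_{i>j}f(x_i).$$

Since $k-1\le p$, we have $|[x_1,\dots,x_k]m|\le L$. The first product therefore contributes at most

$$Ct_1^{-1}(t_1\cdots t_k)^{q+1} \tag{9}$$

to $|E\Psi[m]|$. If $q=0$, the other terms vanish.

Suppose $q\ge1$, and in term $j$ integrate over $x_j$ first. Put $r=p-j+1$. The $r$th derivative of $[x_1,\dots,x_k]m$ in $x_j$ is $r!$ times the divided difference in which $x_j$ appears $r+1$ times. By Lemma B2, it is bounded by $C/(t_{j+1}\cdots t_k)$.

Thus, as a function of $x_j\in t_jI_j$, the divided difference is within $Ct_j^r/(t_{j+1}\cdots t_k)$ of a polynomial of degree at most $r-1$. That polynomial times $P$ has degree at most $p+q-2<pq$, so $\psi_j(\cdot/t_j)$ annihilates it. Term $j$ consequently contributes at most

$$Ct_1^{-1}(t_1\cdots t_{j-1})^{q+1}\,t_j^{\,p+2-j}.$$

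For $j<k$, this equals $Ch^{p+(j-1)q}\le Ch^p$. For $j=k$, it is bounded by (9), because $p+2-k\ge q+1$. Apply Lemma B1. □

**PROOF OF THEOREM 3:** Both contrasts satisfy the weight bound in Lemma B1 with scales $(h,t,\dots,t)$. For (6), this holds because the interpolation nodes are at least $t$ apart and lie within $2pt$ of zero.

(a) We have $\int\Gamma(v,u)du=1$ and $\int\Gamma(v,u)d(u)du=0$, so the integral in (8) equals one. Split

$$f(x_1)f(x_2)=P(x_1)f(x_2)+U(x_1)P(x_2)+U(x_1)U(x_2).$$

The first two terms are absent if $q=0$.

For the first term, $\Gamma(x_1/t,x_2/t)\{Q(x_1)-m(x_2)\}P(x_1)$ belongs to $\mathcal P_{4p}$ as a function of $x_1$. It is annihilated by $\kappa(\cdot/h)$, leaving a contribution $O(h^p)$ from $V(x_1)$.

For the second term, $\{Q(x_1)-Q(x_2)\}P(x_2)$ belongs to $\mathcal P_{2p}$ as a function of $x_2$, and vanishes at $x_2=x_1$. Its integral against $\Gamma$ is zero, leaving $O(h^qt^p)$.

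The third term contributes $O(h^qt^{q+1})$, because $m$ is Lipschitz. Since $p\ge q+1$, Lemma B1 gives (a).

(b) If $y_i=d(x_i)$, then $\hat y=0$, so the integral in (8) equals one. The fit reproduces $\mathcal P_{p-1}$. Hence, if $y_i=m(x_i)$,

$$y_1-\hat y(x_1)=V(x_1)-\hat V(x_1),$$

where $\hat V\in\mathcal P_{p-1}$ does not depend on the first observation and is $O(t^p)$ on $[-t,t]$. The term $V$ contributes $O(h^p)$. The product $\hat VP$ is annihilated by $\kappa(\cdot/h)$, and $\hat VU$ contributes $O(h^qt^p)$. Apply Lemma B1. □

In the remaining proofs, $\chi$ is a fixed smooth even function. It is nonincreasing in $|x|$, equals one on $[-1,1]$, and vanishes outside $(-2,2)$.

**PROOF OF THEOREM 4:** Write $\rho=q+1-1/\mu$, where $\mu$ is the relevant minimum in (1). Put $\delta=n^{-1/(2\rho+1)}$ and $\ell=\log n$.

*Upper bound.* If $\mu=1$, use Theorem 1 with $h=\delta$. Otherwise $q<p$, and we take

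$$k=\lceil\mu\rceil,\qquad h=\delta^{1/\mu},\qquad t=h^{\mu-k+1}.$$

Then $h\le t\to0$ and $h^{k-1}t=\delta$. The inequality $q(p-q)\ge0$ gives $\lambda\le p+1-q$, so $k\le\min\{N,p+1-q\}$. Also $\mu\le\lambda$ gives $h^p\le\delta^\rho=\delta^{q+1}/h$. Theorem 2 for $R_b$, and Theorem 3(a) for $R_a$, bound the risk by $C\{\delta^\rho+(n\delta)^{-1/2}\}=2C\delta^\rho$.

*Lower bound, Step 1: a partition of the designs.* For $s\in\{1,\frac12,\frac14,\dots\}$, put $\chi_s(v)=\chi(v/s)-\chi(2v/s)$. These nonnegative functions sum to one on $[-1,1]\setminus\{0\}$. Each is supported on $s/2\le|v|\le2s$ and satisfies $\|\chi_s\|_q\le Cs^{-q}$.

For a vector $\tau$ of $N$ such scales and $\mathbf x=(x_1,\dots,x_N)$, define

$$|\tau|=\prod_i\tau_i,\qquad \chi_\tau(\mathbf x)=\prod_i\chi_{\tau_i}(x_i),\qquad G=\sum_{|\tau|\ge\delta}\chi_\tau .$$

The sum has at most $C\ell^N$ terms, and $0\le G\le1$. If $G(\mathbf x)\ne1$, then $\prod_i|x_i|\le2^N\delta$. Hence

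$$\mathrm{Leb}\{G\ne1\}\le C\delta\ell^{N-1}. \tag{10}$$

Let $\mathcal W$ be the space of real functions on $[-1,1]^N$ of the form $\sum_j\prod_iu_{ji}(x_i)$ with $\sum_j\prod_i\|u_{ji}\|_q<\infty$. Its norm is the infimum of this sum over all representations. It is a Banach algebra, and its norm dominates the supremum norm.

Steps 2 and 3 construct a decomposition $d=m_*+S$ and a function $I_{\mathbf x}(v)=\sum_{b=1}^DT_b(\mathbf x)e_b(v)$ with the following properties:

1. $|S|\le1$ and $\|m_*\|_p\le C\delta^{-\rho}$.
2. The $e_b$ are fixed polynomials for $R_b$, and fixed members of $\mathcal P_N$ for $R_a$.
3. $I_{\mathbf x}(x_i)=G(\mathbf x)S(x_i)$ for every $i$.
4. Each $T_b$ is symmetric in $x_1,\dots,x_N$, and $\|T_b\|_{\mathcal W}\le C\delta^{-\rho}\ell^{N+1}$.

*Step 2: interpolation with matching derivatives.* Take $h=\delta^{1/\lambda}$ if $N\ge\lambda$, and $h=1$ otherwise. Put $m_*(v)=\frac12+\frac1\pi\arctan(v/h)$. Then $\|m_*\|_p\le Ch^{-p}\le C\delta^{-\rho}$, and for $v\neq0$,

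$$S(v)=\frac1\pi\arctan\frac hv=\frac1\pi\int_0^h\operatorname{Re}\frac{1}{v-\mathrm is}\,ds .$$

For nonreal $z$, the polynomial

$$H_z(v)=\frac1{v-z}\left\{1-\prod_{j=1}^N\Big(1-\frac{v-z}{x_j-z}\Big)\right\}=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}\frac{(z-v)^{|J|-1}}{\prod_{j\in J}(x_j-z)}$$

equals $1/(x_i-z)$ at each $v=x_i$. Therefore

$$I_{\mathbf x}(v)=\frac{G(\mathbf x)}\pi\int_0^h\operatorname{Re}H_{\mathrm is}(v)\,ds$$

has properties 2 and 3, and its coefficients are symmetric.

For $0\le s\le1$, both $\chi_{\tau_j}(x)$ and $\chi_{\tau_j}(x)/(x-\mathrm is)$ have $\|\cdot\|_q$ norm at most $C\tau_j^{-q}/\max(\tau_j,s)$. Moreover, $\prod_j\max(\tau_j,s)\ge\max(|\tau|,s^N)$. After expanding into real and imaginary parts, we find that the term $\chi_\tau$ of $G$ contributes at most

$$C|\tau|^{-q}\int_0^h\frac{ds}{\max(|\tau|,s^N)} \tag{11}$$

to the $\mathcal W$ norm of each coefficient.

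If $N\ge\lambda$, then (11) is at most $Ch|\tau|^{-q-1}\le C\delta^{-\rho}$. If $N<\lambda$, split the integral at $s=|\tau|^{1/N}$. This bounds (11) by $C\ell|\tau|^{-q-1+1/N}\le C\ell\delta^{-\rho}$. Summing over $\tau$ gives property 4.

*Step 3: interpolation when kinks are allowed.* If $\min\{N,\lambda\}\le2$, then $\rho_a=\rho_b$, and the bound for $R_a$ follows from that for $R_b$. So suppose $\rho=q+\frac12$. Take $m_*=0$ and $S=d$.

Let $J$ be the set of indices with $x_j>0$. When no $x_j$ is zero, both of the functions

$$d(v)\Big\{1-\prod_{j\in J}(1-v/x_j)\Big\},\qquad d(v)+\{1-d(v)\}\prod_{j\notin J}(1-v/x_j)$$

belong to $\mathcal P_N$ and agree with $d$ at every $x_i$.

Split each $\chi_\tau$ into its $2^N$ sign patterns. Each piece is still a product of smooth functions. Multiply a piece by the first interpolant if $\prod_{j\in J}\tau_j\ge\prod_{j\notin J}\tau_j$, and by the second otherwise. Let $I_{\mathbf x}$ be the sum over all pieces with $|\tau|\ge\delta$. This rule is invariant under permutations of the members, and it gives properties 2 and 3.

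The larger of the two products of scales is at least $|\tau|^{1/2}$. Each piece therefore contributes at most $C|\tau|^{-q-1/2}\le C\delta^{-\rho}$ to the norm of a coefficient. Property 4 follows.

*Step 4: two priors.* Put $\sigma=c_1/\ell$ and $a=c_2\delta^\rho\ell^{-N-2}$, choosing first $c_1$ and then $c_2$ small. By property 4, Lemma B4 applies to $F=-(a/\sigma)(T_1,\dots,T_D)$. It supplies two laws $\Pi_0,\Pi_1$ for $(f,\xi)$. Draw $(f,\xi)$ independently across groups, and set

$$\begin{aligned}
\text{under }\Pi_0:&\quad \alpha=0,\quad m=\sigma\textstyle\sum_b\xi_be_b;\\
\text{under }\Pi_1:&\quad \alpha=a,\quad m=\sigma\textstyle\sum_b\xi_be_b-am_* .
\end{aligned}$$

By the bound on the density of $\xi$ in Lemma B4, with probability at least $1-C/n$ every group has $\max_b|\xi_b|\le2\ell$. On that event, properties 1 and 2 imply the relevant part of Assumption 2.

Let $\xi'=\xi$ under $\Pi_0$, and $\xi'=\xi-F(\mathbf x)$ under $\Pi_1$. By Lemma B4, $(\mathbf x,\xi')$ has the same law in both cases. By property 3,

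$$y_i=\sigma\sum_b\xi_b'e_b(x_i)+\alpha\{1-G(\mathbf x)\}S(x_i)+\varepsilon_i$$

under either prior. The density of $\mathbf x$ is at most $L^N$. By (10), the Kullback–Leibler divergence between the two laws of the whole sample is at most

$$Cna^2\delta\ell^{N-1}\le Cc_2^2,$$

even if every $\xi'$ is revealed. For small $c_2$, the total variation distance is at most $1/2$.

Any estimator therefore errs by at least $a/2$ with probability at least $1/4$ under one of the priors. Discarding the event on which the assumptions fail gives $R\ge(a/2)(1/4-C/n)$. □

**PROOF OF THEOREM 5:** For $0<h\le1$, put $S(x)=\frac12\operatorname{sign}(x)\chi(2x/h)$, with $\operatorname{sign}(0)=1$. Let $a=c_2h^p$ with $c_2$ small. The function $d-S$ is smooth, and $\|d-S\|_p\le Ch^{-p}$.

The first term in (7) follows from Porter's two-point argument. With uniform densities, the regression functions $0$ and $aS$ have jumps $0$ and $a$. Their divergence is at most $CnNa^2h$, which is small for $h=(nN)^{-1/(2p+1)}$.

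For the second term, take $h=(nN^2)^{-1/(2p+2-q/p)}$ and $t=h^{1-q/p}$. Then $nN^2h^{2p+1}t=1$. If $Nt>1$, the first term in (7) is the larger, so assume $Nt\le1$.

*The priors.* The density and the regression function share a random sign, as in Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). Here the scale is also random. For $l\ge0$, let

$$S_l(x)=\tfrac12\operatorname{sign}(x)\{\chi(2^{l+1}x/h)-\chi(2^{l+2}x/h)\}.$$

These functions are smooth and odd, are supported on $|x|\le2^{-l}h$, and sum to $S$ away from zero.

Put $\omega=(q+\frac12)/p<1$ and $w_l=2^{\omega l}t$. Let $l_*$ be the largest $l$ with $Nw_l\le1$. On $\{0,\dots,l_*\}$, take probabilities $\pi_l$ proportional to $2^{-l/2}$, and define

$$\phi_l(x)=c_1w_l^p\chi(x/w_l),\qquad u_l=\frac{aS_l}{c_1\pi_lw_l^p}.$$

Since $h\le w_l$, we have $\pi_lu_l\phi_l=aS_l$. For small $c_1$, $\|\phi_l\|_p\le1$. For small $c_2$,

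$$\|u_l\|_q\le Ca\,h^{-q}2^{l(q+1/2)}w_l^{-p}=Cc_2\le\tfrac14 .$$

Independently for each group, draw $l$ from $\pi$ and a uniform sign $s$. Use the density $(1+su_l)/2$. Under the two hypotheses, use the regression functions $\pm\theta$, where $\theta=aS-s\phi_l$. The jumps are $\pm a$, we have $|\theta|\le2$, and Assumptions 1, 2(b), and 3 hold.

*Expansion of the likelihood.* Let $\nu$ be the product of the uniform law on $[-1,1]$ and the standard normal law. Given $(l,s)$, an observation $z=(x,y)$ has $\nu$-density

$$1+\eta_\pm(z)=\{1+su_l(x)\}\exp\{\pm y\theta(x)-\theta(x)^2/2\},$$

and $\eta_\pm=0$ unless $|x|\le2w_l\le2/N$. The two mixture densities $\Lambda_\pm$ for one group satisfy

$$\Lambda_+-\Lambda_-=\sum_{J\neq\emptyset}M_{|J|}(z_J),\qquad M_j=E_{l,s}\Big[\prod_{i\le j}\eta_+(z_i)-\prod_{i\le j}\eta_-(z_i)\Big].$$

Let $K=\{i:|x_i|\le2/N\}$. At most $2^{|K|}$ terms in the sum are nonzero, and $\Lambda_+\ge\prod_{i\in K}ce^{-2|y_i|}$. Apply the Cauchy–Schwarz inequality to the sum, and integrate out the observations outside $J$. Each of these contributes a factor of at most $1+C/N$. Thus

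$$\int\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_+}\,d\nu^N\le C\sum_{j=1}^N\frac{(CN)^j}{j!}\|M_j\|_*^2, \tag{12}$$

where $\|M_j\|_*^2=\int M_j^2\,e^{2\sum_i|y_i|}d\nu^j$.

*Terms with $j\ge2$.* Fix $l$ and average over $s$ only. The result is a smooth function of the $3j$ values $aS(x_i)$, $u_l(x_i)$, and $\phi_l(x_i)$. On $[-1,1]^{3j}$, its first and second partial derivatives are bounded by $C^je^{C\sum|y_i|}$.

This function vanishes when all the $S$ and $u_l$ values are zero, by symmetry of $s$. It also vanishes when all the $S$ and $\phi_l$ values are zero, since then $\eta_+=\eta_-$. Apply the mean value theorem to the $S$ values, and then to the mixed difference in the other two sets of values. The function is bounded by

$$C^je^{C\sum|y_i|}\sum_{i\le j}\{a|S(x_i)|+w_l^p|u_l(x_i)|\}.$$

It is zero unless every $|x_i|\le2w_l$. Since $\pi_l\le2^{-l/2}$ and $w_l\le1/N$,

$$\|M_j\|_*\le C^ja\sqrt h\sum_{l\le l_*}2^{-l/2}w_l^{(j-1)/2}\le C^ja\sqrt{ht}\,N^{-(j-2)/2}.$$

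The last step uses $\omega<1$.

*The term $j=1$.* Put $A(v)=e^{-v^2/2}\sinh(yv)$. This function is odd, and $|A'(v)-y|\le C|v|e^{C|y|}$ for $|v|\le2$. We have

$$E_s(\eta_+-\eta_-)=\{A(\phi_l+aS)-A(\phi_l-aS)\}-u_l\{A(aS+\phi_l)-A(aS-\phi_l)\}.$$

Since $a+|\phi_l|\le Cw_l$, this differs from $2y(aS-u_l\phi_l)$ by at most $Cw_le^{C|y|}(a|S|+|u_l\phi_l|)$. The average of the leading term over $l$ is $2ay\sum_{l>l_*}S_l$. Therefore

$$\|M_1\|_*\le Ca\sqrt h\Big\{2^{-(l_*+1)/2}+\sum_{l\le l_*}2^{-l/2}w_l\Big\}\le Ca\sqrt{Nht},$$

using $w_l\le\sqrt{w_l}$ and $2^{-l_*-1}\le t/w_{l_*+1}<Nt$.

It follows that (12) is at most $Ca^2N^2ht=Cc_2^2/n$. This also bounds the Kullback–Leibler divergence for one group. For small $c_2$, the two laws of the whole sample are within $1/2$ in total variation, and $R_b\ge a/4$. □

## B Lemmas

**Lemma B1** *Let $N\ge k$ and $0<t_1\le\dots\le t_k\le1$. Suppose Assumptions 1, 2(a), and 3 hold, and*

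$$|W_i|\le C\prod_{j=1}^kt_j^{-1}\mathbf 1\{|x_j|\le Ct_j\}\quad\text{for all }i.$$

*If $E\Psi[d]\ge c$ and $|E\Psi[m]|\le B$ in every group, then the estimator (3) has mean absolute error at most $C'(B+v)$, where $v=\max_{1\le r\le k}(nN^rt_1\cdots t_r)^{-1/2}$.*

PROOF: Condition $\Psi[m+\varepsilon]$ on the observations in a set $J$ of $r$ positions. The conditional mean is bounded by

$$C\Big(1+\sum_{j\in J}|\varepsilon_j|\Big)\prod_{j\in J}t_j^{-1}\mathbf 1\{|x_j|\le Ct_j\}.$$

Its second moment is at most $C/(t_1\cdots t_r)$. By the Cauchy–Schwarz inequality, the same bound holds for the covariance of two contrasts that share $r$ members. A fraction of at most $CN^{-r}$ of all pairs of tuples in a group share $r$ members.

Hence $\bar\Psi[m+\varepsilon]$ has variance at most $Cv^2$, and so does $\bar\Psi[d]$. The event $\bar\Psi[d]<c/2$ has probability at most $Cv$, and the error on it is at most $2L$. Off that event, the error is at most $2|\bar\Psi[m+\varepsilon]|/c$. □

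**Lemma B2** *Let $\|m\|_p\le L$ and $0<s_1\le\dots\le s_r$. Take $p+1$ nodes in $[-1,1]$, with repetition allowed, followed by nodes $z_1,\dots,z_r$ in $[-1,1]$. If each $z_i$ is at distance at least $s_i$ from all earlier nodes, then the divided difference of $m$ on all the nodes is at most $2^rL/(s_1\cdots s_r)$ in absolute value.*

PROOF: For $r=0$, this is the mean value theorem for divided differences. Otherwise let $X$ be the list of nodes. Take $z'=z_{r-1}$ if $r\ge2$, and any of the first $p+1$ nodes if $r=1$. Then

$$[X]m=\frac{[X\setminus z']m-[X\setminus z_r]m}{z_r-z'}.$$

Both shorter lists satisfy the hypothesis with $s_1,\dots,s_{r-1}$. Induction completes the proof. □

**Lemma B3** *Every symmetric $F\in\mathcal W$ can be written as $F=\sum_f\nu(f)f^{\otimes N}$, where $\nu$ is a countably supported signed measure on $\mathcal F$ with $\sum_f|\nu(f)|\le C\|F\|_{\mathcal W}$.*

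PROOF: Symmetrize a nearly optimal representation of $F$. It then suffices to treat a symmetrized product of functions $u_1,\dots,u_N$ with $\|u_i\|_q=1$. Put $\eta=1/(20N)$ and $g_J=\frac12+\eta\sum_{i\in J}u_i$. By inclusion and exclusion,

$$\sum_{\text{permutations }\varsigma}u_{\varsigma(1)}\otimes\dots\otimes u_{\varsigma(N)}=\eta^{-N}\sum_{J\subseteq\{1,\dots,N\}}(-1)^{N-|J|}g_J^{\otimes N}.$$

Each $g_J$ has integral in $[0.9,1.1]$, and $g_J/\int g_J\in\mathcal F$. □

**Lemma B4** *Let $\gamma(\xi)=\prod_{b=1}^D(\pi\cosh\xi_b)^{-1}$. There is $c_0>0$, depending only on $(D,N,L)$, with the following property. If $F=(F_1,\dots,F_D)$ has symmetric components with $\|F_b\|_{\mathcal W}\le c_0$, then there are laws $\Pi_0,\Pi_1$ on $\mathcal F\times\mathbb R^D$ such that, when $x_1,\dots,x_N$ are i.i.d. from $f$ given $(f,\xi)$:*

*(i) $\mathbf x$ has the same law under both;*

*(ii) the conditional density of $\xi$ given $\mathbf x$ is $\gamma(\xi)$ under $\Pi_0$ and $\gamma(\xi-F(\mathbf x))$ under $\Pi_1$;*

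*(iii) the marginal density of $\xi$ is at most $2\gamma$ under both.*

PROOF: For real $u$ and complex $|s|\le\frac12$,

$$\left|\frac{\cosh u}{\cosh(u-s)}\right|=\frac1{|\cosh s-\tanh u\,\sinh s|}\le\frac1{2-e^{1/2}}<3 .$$

By Cauchy's estimates, for $\max_b|s_b|<\frac12$,

$$\frac{\gamma(\xi-s)}{\gamma(\xi)}=1+\sum_{\beta\ne0}c_\beta(\xi)s^\beta,\qquad|c_\beta(\xi)|\le3^D2^{|\beta|},$$

where $\beta$ ranges over multi-indices.

For $f\in\mathcal F$, the function $f^{\otimes N}F^\beta$ is symmetric and has $\mathcal W$ norm at most $L^Nc_0^{|\beta|}$. Lemma B3 gives

$$f^{\otimes N}F^\beta=\sum_{f'}A_\beta(f,f')f'^{\otimes N},\qquad\sum_{f'}|A_\beta(f,f')|\le Cc_0^{|\beta|}.$$

For small $c_0$, the nonnegative matrix $A=\sum_{\beta\ne0}3^D2^{|\beta|}|A_\beta|$ has row sums at most $\frac12$.

Let $\iota$ be the point mass at the uniform density, and let $\varpi$ be $\sum_{j\ge0}\iota A^j$ normalized to have mass one. Then $\varpi$ is countably supported, and $\varpi A\le\varpi$. Define

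$$\Pi_0(f,d\xi)=\varpi(f)\gamma(\xi)d\xi,\qquad \Pi_1(f,d\xi)=\Big\{\varpi(f)+\sum_{\beta\ne0}c_\beta(\xi)(\varpi A_\beta)(f)\Big\}\gamma(\xi)d\xi .$$

The inequality $\varpi A\le\varpi$ implies $0\le\Pi_1\le2\Pi_0$, which gives (iii).

Put $M=\sum_f\varpi(f)f^{\otimes N}$. All the series converge absolutely, so the joint density of $(\mathbf x,\xi)$ under $\Pi_1$ is

$$\gamma(\xi)M(\mathbf x)\Big\{1+\sum_{\beta\ne0}c_\beta(\xi)F(\mathbf x)^\beta\Big\}=M(\mathbf x)\,\gamma(\xi-F(\mathbf x)).$$

This integrates to one, so $\Pi_1$ is a probability law. Under $\Pi_0$, the joint density is $M(\mathbf x)\gamma(\xi)$. This proves (i) and (ii). □
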